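# The Limits of Diffusion Design in Global Non-convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Erdogdu, Mackey and Shamir showed that many discretized diffusions are global optimizers, and that non-Gibbs targets built from the optimal value improve the guarantees. We determine how much such designs can gain. Suppose that the optimal value of a smooth objective on $\mathbb R^d$ is known to within $\Delta$, and that the score of the target is computed locally from the objective. For any fixed ratio $\Delta/\epsilon$ other than a positive integer, the best guarantee of average error $\epsilon$ takes $\tilde\Theta(\epsilon^{-dk/2})$ steps, where $k=\lfloor\Delta/\epsilon\rfloor+1$. For small fixed $\Delta$ it takes $\exp\big((1+o(1))\frac{d\Delta}{2\epsilon}\log\frac1\epsilon\big)$ steps, so the Langevin algorithm is optimal up to a constant in the exponent. This holds even if the coefficients are tailored to each objective. A second lower bound covers coordinate-free Euler chains with short steps, whatever they target. Finally, we construct a diffusion with no explicit target that uses only gradients and needs $O(\epsilon^{-d-5})$ steps.

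## 1 Introduction

Let $f$ be smooth and non-convex. We study the problem
$$\underset{x\in\mathbb R^d}{\text{minimize}}\ f(x).$$
The Langevin algorithm is a noisy gradient descent whose law approximates the Gibbs density, proportional to $e^{-\gamma f}$. Accuracy $\epsilon$ calls for $\gamma\approx\frac d{2\epsilon}\log\frac1\epsilon$, and crossing a barrier takes time exponential in $\gamma$. The resulting guarantees require $\exp(O(\frac1\epsilon\log\frac1\epsilon))$ steps [14, 15, 17]. Grid search needs only $O(\epsilon^{-d/2})$ evaluations.

Erdogdu, Mackey and Shamir [6] opened two routes to improvement. One may change the diffusion while keeping its invariant distribution, called the *target*. One may also change the target, for instance to $\exp(-\gamma(f-f^*)^\theta)$, where $f^*=\min f$. They suggest substituting an estimate when $f^*$ is unknown. We ask how much of the gap between Langevin and grid search these routes can close.

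Our results are the following.

- We prove a lower bound for every target computed locally from $f$ and every diffusion with that target. Each additional $\epsilon$ of uncertainty about $f^*$ multiplies the cost by that of a full grid search.
- We prove a similar bound for Euler chains at one fixed step size. It assumes short steps and no preferred coordinates, but no target, reversibility or regularity.
- We match the first bound with a staircase-shaped target. Generalized Gibbs targets remain superpolynomially slow even when $f^*$ is known.
- We construct a non-reversible diffusion whose drift is affine in $\nabla f$ and whose cost is polynomial with no knowledge of $f^*$. Giving up an explicit target thus yields an exponential speed-up.

The lower bounds concern the quantity controlled in [6], the time-averaged expected error of a time-homogeneous chain on $\mathbb R^d$, from the worst start in a ball. They do not concern the best value seen, restarts, annealing, or chains with extra state variables.

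Section 1.1 discusses earlier work and Section 2 fixes the model. Section 3 states the lower bounds, Section 4 the matching design, and Section 5 the example. Section 6 concludes, and the proofs are in the appendices.

### 1.1 Related work

Non-asymptotic guarantees for Langevin optimization go back to Raginsky, Rakhlin and Telgarsky [17]. The recent bounds of Naldi et al. [15] are quadratic in the log-Sobolev constant, which is exponential in $\gamma$ in the worst case. The oracle complexity $\epsilon^{-d/2}$ is classical [14, 16], and we borrow its hidden-well instances.

For a given Gibbs target, exponential slowness is well understood [9], also under non-reversible perturbations [12]. The conductance argument that limits all dynamics with a given target is likewise standard [3]. Lelièvre et al. [13] optimize the diffusion coefficient for a fixed target. Our lower bound differs in ranging over targets: it shows that accuracy on some objectives forces a bottleneck on another. Its chain of growing weights resembles Beigel's lower bound for perceptrons [1].

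Slowing a diffusion at low values of $f$ is an old idea. See Fang, Qian and Gong [7], Benaïm and Miclo [2], who assume $f^*$ known, and Engquist, Ren and Yang [5], who obtain algebraic rates with adaptive noise. Our staircase design belongs to this family, and its new feature is the optimal dependence on the uncertainty in $f^*$. Restarted Langevin methods [11] lie outside our model. The example in Section 5 adapts the "demon" variable of Creutz [4].

## 2 Diffusion Designs and Their Cost: Preliminaries

Let $d\ge2$ and let $B$ be the closed unit ball. The class $\mathcal F$ consists of the smooth $f$ that have a global minimizer $x^*\in B$ and satisfy
$$\|\nabla^2f\|_{\rm op}\le1\ \text{ on }\mathbb R^d,\qquad \nabla^2f\succeq\tfrac12I\ \text{ outside }4B.$$
With $\rho=|x-x^*|$, smoothness and integration along the ray from $x^*$ give
$$|\nabla f(x)|^2\le2(f(x)-f^*)\le\rho^2,\qquad \langle\nabla f(x),x-x^*\rangle\ge\rho^2/4\quad\text{if }\rho\ge30.\tag{1}$$
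For $\Delta\in[0,1]$, an estimate of the optimal value is modeled by the class $\mathcal F_\Delta=\{f\in\mathcal F:0\le f^*\le\Delta\}$.

A *design* assigns to each $f$ locally Lipschitz coefficients $b_f,\sigma_f$ of linear growth. It may depend on $d$, $\epsilon$ and $\Delta$. Its diffusion and Euler chain are
$$dZ_t=b_f(Z_t)\,dt+\sigma_f(Z_t)\,dW_t,\qquad X_{m+1}=X_m+\eta b_f(X_m)+\sqrt\eta\,\sigma_f(X_m)G_m,$$
with independent standard Gaussian vectors $G_m$. In [6] one chooses a target $p_f$, a covariance $a=\sigma\sigma^\top$ and a skew-symmetric stream coefficient $S$, and sets
$$b_f=\tfrac12(a+S)\nabla\log p_f+\tfrac12\nabla\!\cdot(a+S).\tag{2}$$

Any diffusion can be sped up, so a unit of time must be fixed. We compare steps with $\ell_f=\sqrt{f-f^*+\epsilon}$, the distance over which $f-f^*+\epsilon$ can change by a constant factor.

**Condition 1 (Relative step length $s$).** For all $f$ and $x$, $\ |b_f(x)|+\|\sigma_f(x)\|_{\rm F}\le s\,\ell_f(x)$.

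A design has *cost* $T$ on a class if it satisfies Condition 1 with $s=1$ and
$$\frac1M\sum_{m=1}^M\mathbb E f(X_m)-f^*\le\epsilon\tag{3}$$
for every $f$ in the class, every $X_0\in B$, every $\eta\le1$ and every $M\ge T/\eta$.

This is the form of the guarantee in [6]. Theorem 3.1 there bounds the left side of (3) by $A_1/(\eta M)+A_2\eta$ plus the expected suboptimality of the target. If that bound is at most $\epsilon$ at $(\eta_0,M_0)$, it remains so whenever $\eta\le\eta_0$ and $\eta M\ge\eta_0M_0$. The step size restriction of that theorem implies $\eta_0|b|+\sqrt{\eta_0}\|\sigma\|_{\rm F}\le1+|x|$, while (1) gives $\ell_f\ge c\sqrt\epsilon(1+|x|)$. After rescaling time, the design has cost $CM_0/\epsilon$. A lower bound $T$ on the cost therefore forces $M_0\ge c\epsilon T$.

**Notation.** Positive constants $c,C$ depend only on $d$ unless stated otherwise, and may change between lines. Throughout, $\epsilon$ is small. The ball with center $z$ and radius $\varrho$ is $B(z,\varrho)$. For a density $p$, we write $p(E)$ for the mass of a set and $p(f)$ for an expectation.

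## 3 Explicit Lower Bounds on Optimization Cost

Some restriction on the target is needed, since a narrow Gaussian around $x^*$ is trivial to sample. Formula (2) requires the score $\nabla\log p_f$ at the current point. We ask only that this score be determined by $f$ near that point.

**Condition 2 (Local target of range $r\ge0$).** For each $f$, the diffusion has a positive invariant density $p_f$. If $U$ is open and connected, and $f=g$ at all points within distance $r$ of $U$, then $p_f/p_g$ is constant on $U$.

With $r=0$ this covers every target $p_f(x)\propto\Psi(x,f(x),\nabla f(x),\nabla^2f(x),\dots)$. It also covers every smooth, elliptic, reversible diffusion with locally computed coefficients, because there $\nabla\log p_f=a^{-1}(2b-\nabla\!\cdot a)$. With $r>0$ the target may smooth $f$, or even minimize it exactly over $B(x,r)$. The coefficients $a$ and $S$ may use complete knowledge of $f$.

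**Theorem 3.1 (Cost of a local target).** *There is a universal $c>0$ with the following property. Let $\delta\in(0,\frac12]$, and let $k\ge1$ be an integer with*
$$(k-1)\epsilon\le(1-\delta)\Delta\tag{4}$$
*and $r+\sqrt{k\epsilon}\le c$. If a design satisfies Condition 2 and has cost $T$ on $\mathcal F_\Delta$, then*
$$T\ge\delta^k\Big(\frac c{r+\sqrt\epsilon}\Big)^{d(k-1)}\Big(\frac c{r+\sqrt{k\epsilon}}\Big)^{d}.$$

The proof is in Appendix A. An accurate target must give one small well a weight comparable to everything that lies a little more than $\epsilon$ higher. By locality, the well keeps that weight when it is one of $\epsilon^{-d/2}$ copies. A deeper well must then compete with all the copies, and so on through the possible values of $f^*$. In the end, suboptimal wells vastly outweigh the plateau that separates them from the optimum.

For fixed $\Delta>0$, taking $r$ to be a small constant already gives $T\ge e^{\Omega(1/\epsilon)}$. In that case the hard instances have derivatives of every order above one bounded independently of $\epsilon$.

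### 3.1 A lower bound at a fixed step size

Theorem 3.1 uses the validity of (3) for arbitrarily small $\eta$. The next result treats a single chain at a single horizon, and replaces the target by a symmetry.

**Condition 3 (Coordinate-free coefficients).** Let $\iota$ be an isometry of $\mathbb R^d$ with linear part $O$. If $g=f\circ\iota$ near $x$, then $Ob_g(x)=b_f(\iota x)$ and $Oa_g(x)O^\top=a_f(\iota x)$.

Examples include temperatures that depend on $f$, normalized gradients, Hessian preconditioners, and noise aligned with the gradient.

**Theorem 3.2 (Cost of a coordinate-free chain).** *Let the coefficients be merely measurable and satisfy Conditions 1 and 3. Suppose that (3) holds on $\mathcal F_\Delta$ for all $X_0\in B$, with $\eta=1$ and one value of $M$. If $\delta\in(0,\frac12]$ and $k\ge1$ satisfy (4) and $k\epsilon\le c$, then*
$$M\ge\min\Big\{\big(c\delta\,(k\epsilon)^{-d/2}\big)^k,\ \ c\delta\,(k\epsilon)^{d/2}e^{c/s}\Big\}.$$

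The proof is in Appendix B. For fixed $k,\delta$ and $s=o(1/\log\frac1\epsilon)$, the bound is $\Omega(\epsilon^{-dk/2})$. For fixed $\Delta>0$ and $s\le\epsilon$, it is $e^{\Omega(1/\epsilon)}$.

## 4 Optimal Non-Gibbs Targets

We first examine the targets $p_{\gamma,\theta}\propto\exp(-\gamma(f-f^*)^\theta)$ of [6].

**Proposition 4.1 (Generalized Gibbs targets).** *Fix $\theta\in(0,1]$. As $\gamma\to\infty$,*
$$\sup_{f\in\mathcal F}\big(p_{\gamma,\theta}(f)-f^*\big)=(1+o(1))\Big(\frac{d\log\gamma}{2\theta\gamma}\Big)^{1/\theta}.$$
*If a design targets $p_{\gamma,\theta}$, with $\gamma$ independent of $f$, and has cost $T$ on $\mathcal F_0$, then $\log T=\Omega(\epsilon^{-\theta}\log\frac1\epsilon)$.*

The leading term of [6, Prop. 4.1] is thus exact on $\mathcal F$. Our proof in Appendix C is direct, because for $\theta<1$ the argument given there applies Jensen's inequality in the wrong direction.

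A better target changes abruptly at $k$ levels of $f$ and is flat between them. We realize it by
$$b_f=-w(f)\chi(f)\nabla f,\qquad\sigma_f=\sqrt{2w(f)}\,I,\qquad p_f\propto\frac{\exp(-\int_0^f\chi)}{w(f)},\tag{5}$$
where $w$ is a smoothed staircase and $\chi$ turns on a confining drift at large values of $f$.

**Theorem 4.2 (Staircase design).** *Let $\delta\in(0,\frac1{10}]$ and $\lambda=\log\frac1{\delta\epsilon}$. Let $k\ge1$ be an integer with $\Delta\le(1-5\delta)k\epsilon$. For suitable smooth $w$ and $\chi$, the design (5) satisfies Condition 1 with $s=\lambda^{-3/2}$, Condition 2 with $r=0$, and Condition 3. Its cost on $\mathcal F_\Delta$ is*
$$T\le\big(C(\lambda/\delta)^{d/2+5}\,\epsilon^{-d/2}\big)^k.$$

The proof is in Appendix D. Let $T^*(\epsilon,\Delta)$ be the infimum of the costs of designs that satisfy Condition 2 with $r=0$.

**Corollary 4.3 (Minimax cost).** *Let $\epsilon\to0$.*

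1. *If $\Delta/\epsilon$ is fixed and is not a positive integer, then, up to logarithmic factors,*
$$T^*\asymp\epsilon^{-\frac d2(\lfloor\Delta/\epsilon\rfloor+1)}.$$
2. *If $\Delta\le c$ and $\Delta/\epsilon\to\infty$, then*
$$\log T^*=(1+o(1))\frac{d\Delta}{2\epsilon}\log\frac1\epsilon.$$

For the first part, apply Theorems 3.1 and 4.2 with $k=\lfloor\Delta/\epsilon\rfloor+1$ and a small constant $\delta$. For the second, take $\delta=1/\log\frac1\epsilon$ and the best admissible $k$ in each theorem. In the first regime, the staircase chain also attains Theorem 3.2 up to logarithms.

## 5 A Fast Diffusion without an Explicit Target

For a Gibbs target and fixed $a$ and $S$, the drift (2) is a fixed matrix field applied to $\nabla f$, plus a fixed vector field. The divergence formula ties the two fields together. If that tie is removed, drifts of the same shape escape the lower bounds.

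**Theorem 5.1 (Polynomial cost from gradients alone).** *There are smooth fields $S(x)$, $b_0(x)$ and $\sigma(x)$, depending only on $d$ and $\epsilon$, with $S$ skew-symmetric and $\sigma\sigma^\top$ uniformly positive definite, such that*
$$dZ_t=\big(S(Z_t)\nabla f(Z_t)+b_0(Z_t)\big)dt+\sigma(Z_t)\,dW_t$$
*has cost at most $C\epsilon^{-d-5}$ on all of $\mathcal F$.*

The construction, in Appendix E, uses a thin closed tube that passes within $O(\sqrt\epsilon)$ of every point of $B$. Let $\xi$ run along the tube and $u$ across it. The main part of the drift is
$$\dot\xi=v(u)(1-\partial_uf),\qquad\dot u=v(u)\,\partial_\xi f-\alpha\,(v(u)-\epsilon),\tag{6}$$
where $v$ rises from $0$ to $1$ on $[0,\epsilon]$ and $\alpha$ is small.

For $\alpha=0$ this flow conserves $z=f-u$. The value $z$ acts as a threshold stored in the position of the particle, which stops where $f\le z$. The last term raises the threshold while the particle moves and lowers it while the particle rests. The threshold therefore settles within $O(\epsilon)$ of $f^*$. We intend the example as a separation and not as a practical method.

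## 6 Conclusion

For diffusions built from a local target, worst-case performance is governed by what is known about the optimal value. Knowing it to better than $\epsilon$ gives the cost of grid search. Knowing it to constant accuracy improves on the Langevin algorithm only in the constant of the exponent. A diffusion without an explicit target can learn the optimal value and run in polynomial time for fixed $d$.

We have not determined the cost at integer values of $\Delta/\epsilon$, or whether the exponent $d+5$ in Theorem 5.1 can be lowered to $d/2$.

## A Proof of Theorem 3.1: Cost of a local target

Constants in this appendix are universal. Fix a smooth function $R$ of $|x|$ that vanishes on $[0,1]$, with $0\le R''\le1$ and $R''=1$ on $[2,\infty)$. Then $R\in\mathcal F$.

Fix also a smooth radial $\psi:\mathbb R^d\to[0,1]$ equal to $1$ on $\frac12B$ and to $0$ outside $B$. Choose $K\ge2$ with $\|\nabla^2\psi\|_{\rm op}\le K^2$, and put $\psi_{z,\varrho}(x)=\psi((x-z)/\varrho)$. Subtracting $D\psi_{z,\varrho}$ where a function is constant creates a *well* of depth $D$. This preserves the Hessian bound if $\varrho\ge K\sqrt D$.

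Set $h=\epsilon/(1-\delta)\le2\epsilon$.

**Lemma A.1.** *Suppose a design has cost $T$, the density $p$ is invariant for the objective $f$, and $\{f<f^*+h\}\subset B(z,\varrho)$. Then:*

1. *$p(B(z,\varrho))\ge\delta\,p(B)$.*
2. *If $\ell_f\le\varrho$ on $\Sigma=\{\varrho<|x-z|<2\varrho\}$, then $T\ge c\delta\,p(B\setminus B(z,2\varrho))/p(\Sigma)$.*

*Proof.* For locally Lipschitz coefficients of linear growth, the Euler scheme converges to the diffusion in mean square on bounded time intervals [8]. Bound $f-f^*$ below by $\min(f-f^*,h)$ in (3), and let $\eta\to0$. For every start in $B$ we obtain
$$\frac1T\int_0^T\mathbb P(Z_t\in B(z,\varrho))\,dt\ge1-\frac\epsilon h=\delta.\tag{7}$$
If $Z_0$ has law $p$ conditioned on $E\subset B$, then by invariance the law of $Z_t$ is at most $p/p(E)$. Taking $E=B$ proves part 1.

For part 2, take $E=B\setminus B(z,2\varrho)$ and $\phi=\psi_{z,2\varrho}$. The generator applied to $\phi$ vanishes off $\Sigma$, and it is bounded by $C$ by Condition 1. Dynkin's formula gives $\mathbb E\phi(Z_t)\le Ct\,p(\Sigma)/p(E)$. Since $\phi=1$ on $B(z,\varrho)$, the claim follows from (7). ∎

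**The instances.** Put
$$f_0=kh+R,\qquad\varrho=r+K\sqrt h,\qquad\varrho'=r+K\sqrt{kh}.$$
Let $v_j=(-1)^j\frac35e_1$, $A_j=B(v_j,\frac15)$ and $A_*=B(0,\frac15)$. Choose $N\ge(100\varrho)^{-d}$ points $z_i\in B(0,\frac1{20})$ at mutual distances greater than $5\varrho$. For $1\le j\le k$ and $I\subset[N]$, define
$$D_{j,I}=(j-1)h\,\psi_{v_j,1/5}+h\sum_{i\in I}\psi_{v_j+z_i,\varrho}.$$
This is a wide basin with small wells in its flat floor. Write $D_j=D_{j,[N]}$ and $D_0=0$, and let
$$g_j=f_0-D_j,\qquad f_{j,i}=f_0-D_{j-1}-D_{j,\{i\}}.$$
For $j\ge1$ both functions have minimum $(k-j)h$, so they belong to $\mathcal F_\Delta$ by (4).

The complement of finitely many disjoint closed balls is connected. So if two objectives differ only in balls whose $r$-enlargements are disjoint, Condition 2 makes their targets proportional outside those enlargements. For the functions above, normalize $\mu_f=p_f/p_f(A_*)$. These measures share one restriction $\mu_*$ to $A_*$.

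**Growth of the weights.** Put $m_0=1$ and $m_j=\mu_{g_j}(A_j)$. We have $\mu_{f_{j,i}}(B)\ge m_{j-1}$. For $j=1$ this follows from the normalization. For $j\ge2$ it holds because $f_{j,i}$ and $g_{j-1}$ differ only in $A_j$.

Outside $B(v_j+z_i,\varrho)$, the function $f_{j,i}$ exceeds its minimum by at least $h$. Lemma A.1 gives
$$\mu_{f_{j,i}}(B(v_j+z_i,\varrho))\ge\delta m_{j-1}.$$
The functions $f_{j,i}$ and $g_j$ differ only in $A_{j-1}$ and in the other small wells. Hence $\mu_{g_j}$ gives this ball the same mass. Summing over $i$ yields $m_j\ge\delta Nm_{j-1}$, and so $m_{k-1}\ge(\delta N)^{k-1}$.

**The slow instance.** The ball $A_*$ contains $N'\ge(80\varrho')^{-d}\ge2$ disjoint balls of radius $4\varrho'$. One of them, with center $z$, has $\mu_*$-mass at most $1/N'$. Let
$$f=f_0-D_{k-1}-kh\,\psi_{z,\varrho'}.$$
Then $f^*=0$, and $f\ge h$ outside $B(z,\varrho')$.

This function differs from $f_{k,1}$ only in $A_k$ and $B(z,\varrho')$. Some multiple $\mu$ of $p_f$ therefore agrees with $\mu_{f_{k,1}}$ outside the enlargements of these two balls. In particular,
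$$\mu(2\varrho'<|x-z|<4\varrho')\le1/N',\qquad\mu(B\setminus B(z,4\varrho'))\ge\tfrac12(\delta N)^{k-1}.$$
The second bound uses $A_{k-1}$ if $k\ge2$, and the rest of $A_*$ if $k=1$. On the shell, $\ell_f^2\le2kh\le\varrho'^2$. Part 2 of Lemma A.1, with radius $2\varrho'$, gives $T\ge c\delta N'(\delta N)^{k-1}$. ∎

## B Proof of Theorem 3.2: Cost of a coordinate-free chain

We build an almost sub-invariant measure that is local, and use it in place of a target. We may assume that $s$ is small, since otherwise the claim is trivial. Write $\tau$ for a quantity of the form $Ce^{-c/s}$.

**The instances.** Keep $h$ and $f_0$ from Appendix A, and let $\varrho=K\sqrt{kh}$. Choose $z_0,\dots,z_N\in\frac12B$ at mutual distances greater than $10\varrho$, with $N\ge c\varrho^{-d}$. For $1\le j\le k$ put
$$F_j=f_0-jh\,\psi_{z_0,\varrho}-(j-1)h\sum_{i=1}^N\psi_{z_i,\varrho}\in\mathcal F_\Delta.$$
The *cells* are the balls $\Omega_i=B(z_i,4\varrho)$ and the exterior $\{|x|>\frac34\}$. Their complement $D$ has volume $|D|\ge c$.

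Within distance $3\varrho$ of $D$, every $F_j$ equals $kh$. By Condition 3, the step there has law $N(0,\varsigma^2I)$, with the same $\varsigma$ for all $j$. Condition 1 gives $\varsigma\le s\varrho$, and (3) forces $\varsigma>0$.

Kill the chain when a step from $x$ is longer than $\frac1{10}\max(\varrho,|x|-1)$. By Condition 1 this has probability at most $\tau$ per step. Let $P$ be the killed kernel. It cannot pass between cells without visiting $D$. In each cell it is invariant under rotations about the cell's center.

Let $\mathrm{Leb}_D$ be Lebesgue measure on $D$, and define the possibly infinite measure
$$\mu=\sum_{n\ge0}\mathrm{Leb}_D\,(P\mathbf 1_{D^c})^n.$$
It equals $\mathrm{Leb}_D$ on $D$. By Condition 3, the mass of a cell that contains a well of depth $jh$ is a number $m_j\in[0,\infty]$ depending only on $j$.

**Lemma B.1.** *We have $\mu P\le\mu+\zeta$ for a measure $\zeta$ of mass at most $\tau$.*

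*Proof.* Off $D$ we have $\mu P=\mu$. On $D$, the measure $\mu P$ is the law of the first return to $D$, starting from $\mathrm{Leb}_D$.

We compare $P$ with the Gaussian walk $P_0$ of variance $\varsigma^2$ that rejects steps which leave $B$ or exceed length $\varrho/10$. This kernel is symmetric and recurrent, so its first-return law is exactly $\mathrm{Leb}_D$.

The *band* of a cell consists of its points at distance between $\varrho$ and $1.1\varrho$ from $D$. Neither chain can jump over a band. Until a return to $D$ or a visit to a band, the path measure of $P$ is dominated by that of $P_0$. Both chains arrive in each band with rotation-invariant laws. It therefore suffices to prove the following claim.

> Each cell has a probability measure $\mathsf H$ such that, for either kernel and any rotation-invariant start in the band, the return law is within $\tau$ of $\pi\mathsf H$ in total variation, where $\pi$ is the return probability.

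Indeed, $\pi\le1$ for $P$, while $\pi=1$ for $P_0$, and the total mass reaching the bands is at most $|D|$. By symmetry, only the radius of the return point matters.

Divide the excursion into *attempts*, each starting in the band. During an attempt, realize the chain as a Brownian motion sampled at multiples of $\varsigma^2$. The attempt succeeds if a sample leaves the cell before the Brownian motion reaches distance $2\varrho$ from $D$. Otherwise it fails, and the next attempt starts at the chain's next visit to the band.

Call an attempt irregular if the Brownian motion oscillates by more than $\varrho/10$ in one of its sampling intervals. The expected number of intervals before the attempt ends or becomes irregular is at most $C\varrho^2/\varsigma^2$. So irregularity has probability at most
$$C(\varrho/\varsigma)^2e^{-c\varrho^2/\varsigma^2}\le\tau.$$
On regular attempts, both chains agree with the sampled motion. An attempt succeeds with probability at least $c$, because with such probability the Brownian motion first travels $\varrho/2$ into $D$. Hence the expected number of attempts is at most $C$.

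Success requires the Brownian motion to hit the boundary of the cell, say at time $t_1$. From then on, the law of the outcome and of the return radius depends only on $t_1$ modulo $\varsigma^2$.

Let $t_0$ be the exit time from the ball of radius $\varrho/2$ around the start of the attempt. It is independent of the exit point and the subsequent motion. So it is independent of $t_1-t_0$ and of the event that the boundary is hit before failure. By [10], $t_0$ is a sum of independent exponential variables with rates $2j_n^2/\varrho^2$, where $j_n\asymp n$ are the positive zeros of the Bessel function $J_{d/2-1}$. Thus
$$|\mathbb Ee^{i\omega t_0}|=\prod_n\Big(1+\frac{\omega^2\varrho^4}{4j_n^4}\Big)^{-1/2}\le Ce^{-c\varrho\sqrt{|\omega|}}.$$
Summing over nonzero $\omega\in2\pi\varsigma^{-2}\mathbb Z$ shows that $t_0$ modulo $\varsigma^2$ is within $\tau$ of uniform.

Each attempt therefore contributes, up to error $\tau$, a multiple of one fixed law of the return radius. Summing over attempts proves the claim. ∎

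**Growth of the weights.** We may assume $M\tau\le c\delta\varrho^d$, since otherwise the second bound of the theorem holds. Put $u_j=|D|+Nm_j$.

Consider $F_j$, and let $\nu\le\mu$ be a finite measure carried by $D\cup\Omega_1\cup\dots\cup\Omega_N$. Its mass can be taken arbitrarily close to $u_{j-1}$, or arbitrarily large if $u_{j-1}=\infty$. Since $F_j\ge F_j^*+h$ off $\Omega_0$, (3) gives
$$\frac1M\sum_{m=1}^M\nu P^m(\Omega_0)\ge(\delta-M\tau)\nu(B)\ge\tfrac34\delta\,\nu(B).\tag{8}$$
By Lemma B.1 the left side is at most $m_j+M\tau$. Hence $m_j\ge\delta u_{j-1}/2$, and $u_{k-1}\ge|D|(\delta N/2)^{k-1}$.

Finally, take $j=k$. To reach $\Omega_0$, the killed chain must visit the surrounding shell of width $\varrho/10$. This shell lies in $D$ and has volume at most $C\varrho^d$. By Lemma B.1 and a union bound over the time of that visit, the left side of (8) is at most $M(C\varrho^d+M\tau)\le CM\varrho^d$. Therefore
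$$M\ge c\delta\varrho^{-d}u_{k-1}\ge(c\delta\varrho^{-d})^k.\qquad∎$$

## C Proof of Proposition 4.1: Generalized Gibbs targets

Constants may depend on $\theta$. Fix $\kappa\in(0,1)$ and define $t_\pm$ by $t_\pm^\theta=(1\pm\kappa)\frac{d\log\gamma}{2\theta\gamma}$.

Let $F=f-f^*$. By (1), $\int e^{-F^\theta}\le C$ and $\int e^{-\gamma F^\theta}\ge c\gamma^{-d/(2\theta)}$. For large $\gamma$, the function $ye^{-(\gamma-1)y^\theta}$ decreases on $[t_+,\infty)$. Splitting at $F=t_+$ gives
$$p_{\gamma,\theta}(F)\le t_++Ct_+\gamma^{d/(2\theta)}e^{-(\gamma-1)t_+^\theta}=(1+o(1))t_+.$$

Conversely, for $f=t+R-t\psi_{0,K\sqrt t}$ we have
$$p_{\gamma,\theta}(B(0,K\sqrt t))\le Ct^{d/2}e^{\gamma t^\theta}\,p_{\gamma,\theta}(B).\tag{9}$$
At $t=t_-$ this tends to zero, so $p_{\gamma,\theta}(f)\ge(1-o(1))t_-$. Letting $\kappa\to0$ proves the first claim.

Now suppose the design has cost $T$. Lemma A.1 with $\delta=\frac12$, and (9) with $t=2\epsilon$, force $\gamma\ge c\epsilon^{-\theta}\log\frac1\epsilon$. For a small constant $y$, take
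$$f=2y+R-2y\,\psi_{0,1/10}-y\,\psi_{v_1,1/5}.$$
It equals $2y$ on the shell $\frac1{10}<|x|<\frac15$, and $y$ on $B(v_1,\frac1{10})$. Part 2 of Lemma A.1 gives $T\ge c\exp(\gamma(2^\theta-1)y^\theta)$. ∎

## D Proof of Theorem 4.2: Staircase design

**The design.** Put
$$\epsilon'=\delta\epsilon,\qquad h=\epsilon-4\epsilon',\qquad\varrho^2=\frac{\epsilon'}{2(d+1)\lambda},\qquad Q=C_0\delta^{-1}\lambda^5\varrho^{-d}.$$
The hypothesis gives $kh\ge\Delta+\epsilon'$. Choose a smooth nondecreasing $\omega$, constant on $[0,h]$, with
$$\omega=\epsilon'Q^{i-k}\ \text{ on }[ih+\epsilon',(i+1)h]\quad(0\le i<k),\qquad\omega(kh+t)=\frac t{1+t}\quad(t\ge\epsilon').$$
Set $w=c_0\lambda^{-3}\omega$. We fix $c_0$ small and then $C_0$ large. Let $\chi$ increase smoothly from $0$ to $1$ on $[500,501]$.

We have $\omega(f)\le\min(1,\epsilon'+f-f^*)$. Together with (1), this gives Condition 1. Conditions 2 and 3 are immediate from (5).

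**A Lyapunov function.** Fix $x$, and write $\rho=|x-x^*|$, $q=\varrho^2+\rho^2$ and $\tau=\eta w(f(x))$. Then
$$\tau\le Cc_0\lambda^{-2}\min(1,q).\tag{10}$$
If $\chi(f(x))>0$, then $\rho\ge30$. So (1) gives
$$|x+\eta b_f(x)-x^*|^2\le(1-\tau\chi/4)\rho^2.\tag{11}$$
Also, $\chi=1$ when $\rho\ge C$.

Let $\beta=d-2+1/\lambda$ and $g=q^{-\beta/2}$. With $\mathcal L$ the Laplacian,
$$\mathcal Lg=\beta q^{-\beta/2-1}\Big(\frac1\lambda-\Big(d+\frac1\lambda\Big)\frac{\varrho^2}q\Big),\qquad|\mathcal L^2g|\le Cq^{-\beta/2-2}.$$
In particular, $\mathcal Lg\ge\frac34\lambda^{-2}q^{-\beta/2-1}$ when $q\ge2\epsilon'$.

Let $G$ be standard Gaussian and $t\le\tau$. By (10), $q(x+\sqrt{2t}\,G)\ge q(x)/4$ except with probability $Ce^{-\lambda^2\max(1,q)}$. On the exceptional event we use $q\ge\varrho^2\ge ce^{-2\lambda}$. It follows that $\mathbb E|\mathcal L^2g(x+\sqrt{2t}\,G)|\le Cq^{-\beta/2-2}$.

Expand the heat semigroup to second order, and use (10) and $\varrho^{-1/\lambda}\le C$. This gives
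$$\mathbb Eg(x+\sqrt{2\tau}\,G)-g(x)\ge\tau\Big(\frac{q^{-\beta/2-1}}{2\lambda^2}-C\varrho^{-d}\mathbf 1\{q<2\epsilon'\}\Big).$$
A Gaussian smoothing of $g$ is radially decreasing about $x^*$. By (11), adding the drift can only increase the left side. Moreover, $q<2\epsilon'$ implies $f\le f^*+\epsilon'$.

Combine these facts with (11). The function $V=8\rho^2+C\lambda^2(\varrho^{-\beta}-g)$ is nonnegative, is at most $C\lambda^2\varrho^{2-d}$ on $B$, and satisfies
$$\mathbb E_xV(X_1)-V(x)\le\eta w(f(x))\Big(-(1+\rho^2)+C\lambda^2\varrho^{-d}\mathbf 1\{f(x)\le f^*+\epsilon'\}\Big).\tag{12}$$

**The error.** Let $j\in\{0,\dots,k-1\}$ be minimal with $f^*+\epsilon'\le(j+1)h$. Put $e=(f-(j+1)h-\epsilon')_+$. Then $f-f^*\le e+h+2\epsilon'$, and $\omega(f)\le\epsilon'Q^{j-k}$ on the set in (12). We claim that
$$e\le C\delta^{-1}Q^{k-j-1}(1+\rho^2)\,\omega(f).\tag{13}$$
There are two cases in which $e>0$.

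- If $f-\epsilon'\in[ih,(i+1)h]$ with $j<i<k$, then $e/\omega\le\delta^{-1}(i-j)Q^{k-i}\le\delta^{-1}Q^{k-j-1}$.
- If $f=kh+t$ with $t\ge\epsilon'$, then $e/\omega\le2(k-j-1)/\delta+1+t$, and $t\le\rho^2/2$.

Both give (13). Summing (12) along the chain and applying (13), we obtain
$$\frac1M\sum_{m=1}^M\mathbb Ee(X_m)\le\frac{CQ^{k-j-1}}\delta\Big(\frac{\lambda^5\varrho^{2-d}}{\eta M}+\lambda^2\varrho^{-d}\epsilon'Q^{j-k}\Big)\le\epsilon'\Big(\frac{Q^k}{\eta M}+1\Big).$$
For $\eta M\ge Q^k$, the average error is at most $h+4\epsilon'=\epsilon$. ∎

## E Proof of Theorem 5.1: Polynomial cost from gradients alone

We prove accuracy $C\epsilon$. Replacing $\epsilon$ by $\epsilon/C$ then gives the theorem.

**The tube.** Let $\mathcal Q=[-2d,2d]^d$. By (1), there is a constant $H\ge1$ with $f-f^*\le H$ on $\mathcal Q$.

Divide $\mathcal Q$ into $n^d$ cubes, with $n$ even and $n\asymp\epsilon^{-1/2}$. Take a Hamiltonian cycle through their centers and round its corners with a fixed smooth template. Thicken it using a normal frame, twisted along one straight piece so that the frame closes up. This gives an embedding
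$$\Phi:(\mathbb R/L\mathbb Z)\times[-6H,6H]^{d-1}\to\mathcal Q,\qquad L\asymp\epsilon^{-d/2}.$$
Its first two derivatives are $O(\sqrt\epsilon)$, and its inverse Jacobian is $O(1/\sqrt\epsilon)$. Its central curve passes within $C\sqrt\epsilon$ of every point of $\mathcal Q$.

Denote the coordinates by $(\xi,y)$, with $u=y_1$, and let $\mathcal T_j$ be the image of $\{\|y\|_\infty\le jH\}$. The first derivatives of $f$ in these coordinates are $O(\sqrt\epsilon)$.

**The coefficients.** Put $\alpha=\epsilon/L$. Let $v$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\epsilon,\infty)$. Let $\kappa$ be smooth, odd and nondecreasing, equal to $0$ on $[0,H]$ and to $1$ on $[2H,\infty)$.

Let $Y$ be the vector field (6), with $-\kappa(y_i)$ added to the velocity of each $y_i$, including $u$. Take smooth cutoffs $\chi,\vartheta$ with values in $[0,1]$. Here $\chi=1$ on $\mathcal T_5$ and is supported inside $\mathcal T_6$, while $\vartheta=0$ on $\mathcal T_3$ and $\vartheta=1$ outside $\mathcal T_4$. For a small constant $\varsigma$, set
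$$b_f=\chi Y-\epsilon(1-\chi)x,\qquad\sigma=\varsigma\sqrt\epsilon\,\vartheta I.$$
The part of $b_f$ that depends on $f$ is $\chi v\,(\Phi_u\Phi_\xi^\top-\Phi_\xi\Phi_u^\top)\nabla f$, which has the required form. We restore ellipticity in Step 3.

Let $\eta\le\eta_0=c_0\alpha\epsilon$, with $c_0$ small. Below, "time" means $\eta$ times the number of steps.

**Step 1: the chain inside $\mathcal T_3$.** Here the chain is deterministic. One step changes each coordinate, and also $z=f-u$, by $\eta$ times its derivative along $Y$, plus $O(\eta^2)$. A coordinate with $|y_i|\ge2H$ moves inward at speed at least $\frac12$. Hence the chain never leaves $\mathcal T_3$, and $z$ stays in an interval of length $7H$.

While $u<0$, it increases at speed at least $\alpha\epsilon/2$. For $i\ge2$, $|y_i|$ decreases at speed at least $\eta_0$ as long as $|\kappa(y_i)|\ge C\eta_0$. So after time $C/\eta_0$ we have, forever, $\kappa(u)\ge0$ and $|\kappa(y_i)|\le C\eta_0$ for $i\ge2$.

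The terms containing $\partial_\xi f$ cancel in the derivative of $z$. From then on,
$$\frac{z_{m+1}-z_m}\eta=(1-\partial_uf)\big(\alpha(v-\epsilon)+\kappa(u)\big)+O(\eta_0).$$
We have $1-\partial_uf\in[\frac12,2]$. If $z\ge f^*$, then $u\le H$, so $\kappa(u)=0$. For small $c_0$ this yields
$$z_{m+1}-z_m\ge\eta\alpha(v/2-3\epsilon),\tag{14}$$
$$z_{m+1}-z_m\le\eta\alpha(2v-\epsilon/4)\qquad\text{if }z_m\ge f^*.\tag{15}$$

Choose $\xi^*$ with $\Phi(\xi^*,0)$ within $C\sqrt\epsilon$ of $x^*$. On the section $|\xi-\xi^*|\le1$ of the tube, $f\le\bar z:=f^*+C\epsilon$. If $z\ge\bar z$ in this section, then $u\le0$ and $v=0$.

Consider an interval of duration $t\le t_1:=40H/(\alpha\epsilon)$ on which $z\ge\bar z$. The $O(\eta^2)$ errors in $\xi$ sum to at most $C\eta_0t_1\le\frac14$. After subtracting them, the lift of $\xi$ to $\mathbb R$ is nondecreasing, takes steps shorter than $\frac12$, and stops within $\frac12$ of $\xi^*+L\mathbb Z$. It therefore advances by at most $L$, which gives $\sum\eta v\le2L$.

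By (15), the increase of $z$ over this interval is at most $4\epsilon-\alpha\epsilon t/4$. Given the range of $z$, the duration must be less than $0.9\,t_1$. Thus $z$ falls below $\bar z$ within time $t_1$, and it never exceeds $\bar z+5\epsilon$ afterwards.

Now $v<1$ implies $u<\epsilon$, and so $f=z+u\le f^*+C\epsilon$. Consequently $f-f^*\le C\epsilon+Hv$. By (14), $\sum\eta v\le6\epsilon t+14H/\alpha$ over any duration $t$. For every start in $\mathcal T_3$ we conclude that
$$\eta\sum_{m=1}^M(f(X_m)-f^*)\le C\epsilon\eta M+\frac C{\alpha\epsilon}.\tag{16}$$

**Step 2: reaching $\mathcal T_3$.** From any point of $\mathcal Q$, the chain enters $\mathcal T_3$ within time $C$ with probability at least $c$.

To see this, shift the Gaussian increments until the chain enters $\mathcal T_{4.5}$, so that the drift becomes a velocity of size $\sqrt\epsilon$ aimed at the nearest point of the central curve. Stop shifting if this takes longer than time $C$, or if the chain moves farther than $C\sqrt\epsilon$. Since $\vartheta=1$ and $|b_f|\le C\sqrt\epsilon$ on the way, the shift costs relative entropy at most $C/\varsigma^2$.

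Once in $\mathcal T_{4.5}$, the inward drift leads to $\mathcal T_3$ within time $10H$. By Taylor's formula and Doob's inequality, the noise displaces the path in both stages by $O(\varsigma)$, in units of $\sqrt\epsilon$, with probability at least $\frac12$. For small $\varsigma$ the shifted chain therefore succeeds with probability at least $\frac12$. The entropy bound gives probability at least $c$ for the original chain.

Outside $\mathcal Q$ we have $\mathbb E_x|X_1|^2\le(1-\eta\epsilon/2)|x|^2$. Alternating returns to $\mathcal Q$ with attempts to enter, the expected sum of $\eta(1+|X_m|^2)$ before entry is at most $C(1+|X_0|^2)/\epsilon$. With (1) and (16), every start $x\in\mathbb R^d$ satisfies
$$\eta\sum_{m=1}^M\mathbb E_x(f(X_m)-f^*)\le C\epsilon\eta M+\frac C{\alpha\epsilon}+\frac{C(1+|x|^2)}\epsilon.\tag{17}$$

**Step 3: ellipticity and cost.** Put $T_0=1/(\alpha\epsilon^2)$, and replace $\vartheta$ by $\vartheta+\iota$ with $\iota>0$. The coefficients are globally Lipschitz, uniformly in $f$. By Gronwall's inequality, the root-mean-square change of the chain up to time $3T_0$ is at most $C_\epsilon\iota$, uniformly in $x$, $f$ and $\eta$. For small enough $\iota$, (17) thus persists for $\eta M\le3T_0$.

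Also, $\mathbb E_x|X_1|^2\le(1-\eta\epsilon)|x|^2+C\eta\sqrt\epsilon$ for every $x$. So $\sup_m\mathbb E|X_m|^2\le C/\sqrt\epsilon$ for starts in $B$. Split a run of duration at least $T_0$ into blocks of duration between $T_0$ and $3T_0$, and apply (17) to each block. The average error is at most $C\epsilon$.

Finally, multiply the drift by $\eta_0$ and the noise by $\sqrt{\eta_0}$. Condition 1 then holds with $s=1$, and the cost is
$$T_0/\eta_0\le CL^2\epsilon^{-5}\le C\epsilon^{-d-5}.\qquad∎$$
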